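\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thmtitle}[1]{\mbox{}\textup{\bf (#1).}}
\newcommand{\remend}{\unskip\hfill$\bullet$}

\begin{document}

\title{Input-to-state stable distributed linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Richert and Cort\'es proved an impossibility theorem from which they concluded that no algorithm for linear programming is input-to-state stable against errors in the problem data. We show that, for errors in the cost vector and the right-hand side, such an algorithm exists. We give a distributed continuous-time dynamics, free of design parameters, that converges exponentially to an exact primal-dual solution of every solvable linear or convex quadratic program. Under bounded time-varying errors of any size, including those that make the program infeasible or unbounded, all states remain bounded and the asymptotic error is at most proportional to the disturbance. No uniqueness, compactness, rank, or constraint qualification is assumed. In our design, every variable leaks towards zero, and a perceptron learns to turn off the leaks that would bias the solution. The leaks can never all be off along a direction of drift. We also determine the limits of the result. An exact solver that depends continuously on the constraint matrix cannot always be input-to-state stable with respect to a compact set, and errors of arbitrary size in that matrix cannot be tolerated. Finally, the conic programs over a pointed cone all admit robust solvers if and only if the cone is polyhedral.
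\end{abstract}

\section{Introduction}

A network that solves a linear program in real time obtains its prices, demands, and capacities from measurements. These are noisy, and at times they describe a program that has no solution. One would like the algorithm to be exact when the data are correct, to err in proportion to the error in the data, and to recover quickly once that error disappears. Input-to-state stability (ISS)~\cite{Sontag89} formalizes these requirements. Primal-dual dynamics do not meet them, because their multipliers integrate the constraint violation and wind up for as long as the data are infeasible.

Richert and Cort\'es~\cite{RC} raised the question of how robust a linear programming algorithm can be. They designed a distributed saddle-point dynamics that needs no global parameter, and proved that it is integral ISS when the solution set is compact. They also proved that a dynamics whose equilibria are the solutions of the perturbed program cannot be ISS, and inferred that integral ISS is the best that any algorithm can offer. Here we show that the obstruction disappears if the algorithm declines to rest at some of the solutions. The agents can make this selection by themselves, without a bound on the solutions, the disturbances, or the conditioning of the program.

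\emph{Literature review.} Saddle-point dynamics go back to~\cite{AHU}. For strongly convex costs, they are ISS under equality constraints~\cite{CMLC}, and exponentially stable under rank or regularity conditions on the constraints~\cite{QuLi,TQL}. For linear programs, convergent variants appear in~\cite{RC,YLM}. The work~\cite{CDGRB} obtains linear-exponential convergence and a local ISS property for weakly contracting dynamics, and applies this to linear programs under a Hurwitz condition. We are not aware of an exact, parameter-free dynamics for general linear programs that is ISS against data errors of arbitrary size.

There are two standard remedies for windup. The first is to regularize the Lagrangian~\cite{KNS,HH}, which amounts to the leakage used in adaptive control~\cite{IK}. This displaces the solution. Regularizing only the cost is exact below a threshold that depends on the data~\cite{MM}, but leaves the multipliers free to wind up. The second remedy is to confine the state to a set known to contain a solution, see e.g.~\cite{HH}. This requires global knowledge, and the size of the required set can be arbitrarily large for matrices arbitrarily close to a given one. The difficulty addressed here is to do without such knowledge.

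Our design borrows from several sources. Merit functions for complementarity problems, and the sign argument showing that their critical points are solutions, come from~\cite{Fischer,GK}. Their gradient flows are studied in~\cite{LQQ}. The passage from gradient inequalities to ISS follows~\cite{Sontag22}, and conforming vectors are a classical tool~\cite{Rock69}. The bound on our auxiliary state is a continuous-time form of the perceptron cycling theorem~\cite{MP,BL}. The result on cones rests on a theorem of Mirkil~\cite{Mirkil}.

\emph{Statement of contributions.} Our first contribution is a reformulation of a linear or convex quadratic program as the minimization of a sum of squares of local residuals. The function involves an auxiliary vector, which certifies that the solution contains no direction of recession. Although it is not convex, all its critical points yield solutions. Our second and main contribution, Theorem~\ref{th:main}, is that its gradient dynamics is exponentially ISS with a linear gain for every solvable program. The rate and the gain of the primal-dual variables are the same for all initial conditions. The initial value of the auxiliary vector, which may be taken to be zero, affects only the constant in front of their transient. Our third contribution delimits the result. We show that a state that is not attracted to a compact set is unavoidable, and that polyhedral cones are the only pointed cones for which robust solvers always exist. The impossibility attributed to linear programming therefore holds for second-order cone and semidefinite programming, and fails for linear programming itself.

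\emph{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} gives the reformulation. Section~\ref{sec:dyn} introduces the dynamics and its distributed implementation. Section~\ref{sec:robust} proves the main result, and Section~\ref{sec:limits} studies its limits. Section~\ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic notions}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{p}_{\mathcal A}$ for the distance from $p$ to a set $\mathcal A$. The negative part of a vector is $p_-=\max\{0,-p\}$, taken componentwise. For a measurable signal $w$, $\norm{w}_\infty$ is the essential supremum of $\norm{w(t)}$. A function $[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing, and vanishes at zero. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to zero as $t\to\infty$.

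A vector $g$ \emph{conforms} to a vector $u$ if $g_ju_j>0$ whenever $g_j\neq0$. We use Gordan's theorem~\cite{Schrijver}: given vectors $p_1,\dots,p_k$, there is a $y$ with $p_i^Ty\ge1$ for all $i$ if and only if no nontrivial nonnegative combination of the $p_i$ vanishes.

\subsection{Input-to-state stability}

Consider a dynamics with state $\xi$ and disturbance $w$, and a set $\Omega$ that is forward invariant for all disturbances. The dynamics is \emph{ISS on $\Omega$ with respect to a closed set $\mathcal A$} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every trajectory starting in $\Omega$ satisfies
\[
\norm{\xi(t)}_{\mathcal A}\le\beta(\norm{\xi(0)}_{\mathcal A},t)+\gamma(\norm{w}_\infty),\qquad t\ge0 .
\]
We omit $\Omega$ when it is the whole state space.

\section{Problem statement and equivalent formulation}\label{sec:problem}

Consider the program
\begin{equation}\label{eq:prog}
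\min\; c^Tx+\tfrac12x^TQx\qquad\text{s.t.}\qquad Ax=b,\quad x\ge0,
\end{equation}
where $A\in\reals^{m\times n}$ and $Q$ is symmetric positive semidefinite. Linear programs in standard form correspond to $Q=0$. Let $N=2n+m$, collect the primal, dual, and slack variables in $u=(x,z,s)\in\reals^N$, and set
\[
M=\begin{bmatrix}A&0&0\\-Q&-A^T&I\end{bmatrix},\qquad q=\begin{bmatrix}b\\c\end{bmatrix}.
\]
We denote the columns of $M$ by $M_1,\dots,M_N$ and let $L=\max_j\norm{M_j}\ge1$. The set of primal-dual solutions is
\[
\Sol=\{u\mid Mu=q,\ x\ge0,\ s\ge0,\ x_is_i=0\text{ for all }i\}.
\]
It is nonempty exactly when~\eqref{eq:prog} is feasible with finite optimal value~\cite{CPS}. In that case we call the program \emph{solvable}. Our objective is a distributed dynamics, built from local data only, that converges to $\Sol$ and is ISS against errors in $q$.

\subsection{Irreducible solutions}

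The impossibility result~\cite[Theorem V.4]{RC} exploits the fact that a perturbation of $q$ can make $\Sol$ unbounded. We therefore single out a bounded part of $\Sol$.

\begin{definition}\thmtitle{Irreducible solution}
A solution $u\in\Sol$ is \emph{irreducible} if no nonzero vector of $\ker M$ conforms to $u$. The set of irreducible solutions is $\Sol_0$.
\end{definition}

By Gordan's theorem, $u\in\Sol$ is irreducible if and only if there is a $y\in\reals^{m+n}$ with
\begin{equation}\label{eq:cert}
\sgn(u_j)M_j^Ty\ge1\qquad\text{whenever }u_j\neq0 .
\end{equation}
We call such a $y$ a \emph{certificate} for $u$. The next result says that a vector with $Mu$ small cannot have even the signs required by~\eqref{eq:cert} on all of its large components. It holds uniformly in $y$.

\begin{lemma}\thmtitle{Kernel directions cannot be certified}\label{lem:kappa}
There is a $\kappa\ge1$, depending only on $M$, such that for all $u$ and $y$,
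\[
\norm{u}^2\le\kappa\Big(\norm{Mu}^2+\sum_{j:\;u_jM_j^Ty\le0}u_j^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Otherwise there are unit vectors $u^k$ and vectors $y^k$ for which the term in parentheses tends to zero. Along a subsequence, $u^k\to g$ with $g\neq0$ and $Mg=0$. If $g_j\neq0$, then for large $k$ the index $j$ does not appear in the sum, and so $g_jM_j^Ty^k>0$. Adding over $j$ gives $(Mg)^Ty^k>0$, a contradiction.
\end{IEEEproof}

\subsection{A merit function without spurious critical points}

Let $\phi(a,h)=ah/(a+h)$ if $a,h>0$, and $\phi(a,h)=0$ otherwise. For $a,h>0$,
\begin{equation}\label{eq:phi}
\tfrac12\min\{a,h\}\le\phi\le\min\{a,h\},\qquad
\nabla\big(\tfrac12\phi^2\big)=\Big(\frac{\phi^3}{a^2},\frac{\phi^3}{h^2}\Big)=\frac{(ah^3,a^3h)}{(a+h)^3}.
\end{equation}
The last expression is homogeneous of degree one, smooth on the closed quadrant except at the origin, and zero on the boundary of the quadrant. Hence $\phi^2$ has a Lipschitz gradient on $\reals^2$. The function $\phi$ is itself Lipschitz.

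For $\xi=(u,y)$ and each $j$, we measure the violation of~\eqref{eq:cert} by
\[
r_j=\phi(a_j,h_j),\qquad\text{where}\quad a_j=|u_j|,\quad\mu_j=1-\sgn(u_j)M_j^Ty,\quad h_j=(1+a_j)\mu_j .
\]
Define
\begin{align*}
f_0(u)&=\tfrac12\norm{Mu-q}^2+\tfrac12\norm{x_-}^2+\tfrac12\norm{s_-}^2,\\
f(u)&=f_0(u)+\tfrac12\sum_{i=1}^n\phi(x_i,s_i)^2,\qquad
W(u,y)=f(u)+\tfrac12\sum_{j=1}^Nr_j^2 .
\end{align*}
We refer to the scalar quantities squared in $W$ as \emph{residuals}. Their Euclidean norm is $\eta=\sqrt{2W}$. We let $\Eq=\{\xi\mid W(\xi)=0\}$ and $\Pi(u)=f(u)-\frac12\norm{Mu-q}^2$. From the definitions,
\begin{equation}\label{eq:sign}
u_j\,\partial_j\Pi(u)\ge0\qquad\text{for all }u\text{ and }j .
\end{equation}

\begin{lemma}\thmtitle{Gradient of the merit function}\label{lem:grad}
The function $W$ has the locally Lipschitz gradient $\nabla W=(\nabla f+d,\,-Mv)$. Here $d_j=v_j=0$ if $r_j=0$, and otherwise
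\begin{equation}\label{eq:dv}
d_j=\sgn(u_j)\,r_j^3\Big(\frac1{a_j^2}+\frac{1}{(1+a_j)h_j}\Big),\qquad
v_j=\sgn(u_j)\,\frac{r_j^3}{(1+a_j)\mu_j^2}.
\end{equation}
Moreover,
\begin{enumerate}
\item[(i)] $r_j\le a_j$, $|d_j|\le2r_j$, and $|v_j|\le(1+a_j)r_j$;
\item[(ii)] if $u_jM_j^Ty\le0$, then $r_j\ge a_j/2$ and $u_jd_j\ge u_j^2/8$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have
\[
r_j^2=\phi\big(u_j,(1+u_j)(1-M_j^Ty)\big)^2+\phi\big(-u_j,(1-u_j)(1+M_j^Ty)\big)^2 .
\]
The regularity of $W$ and the formulas~\eqref{eq:dv} now follow from~\eqref{eq:phi} and the chain rule. Item (i) follows from $r_j\le\min\{a_j,h_j\}$ when $r_j>0$. Item (ii) is trivial if $u_j=0$. Otherwise $\mu_j\ge1$ and $h_j\ge a_j$, so that $r_j\ge a_j/2$ and $u_jd_j\ge r_j^3/a_j\ge a_j^2/8$.
\end{IEEEproof}

Lemmas~\ref{lem:kappa} and~\ref{lem:grad}(ii) give $\norm u^2\le\kappa((\norm q+\eta)^2+4\eta^2)$. Hence, for every $(u,y)$,
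\begin{equation}\label{eq:coercive}
\norm u\le\sqrt\kappa\,(\norm q+3\eta).
\end{equation}

\begin{proposition}\thmtitle{Irreducible solutions as zeros}\label{prop:zeros}
Let the program be solvable. Then $\Sol_0$ is nonempty and compact, and it is the projection of $\Eq$ onto the variable $u$. If $\Sol$ is bounded, then $\Sol_0=\Sol$.
\end{proposition}
\begin{IEEEproof}
We have $W(u,y)=0$ if and only if $u\in\Sol$ and~\eqref{eq:cert} holds. This proves the claim on the projection, and~\eqref{eq:coercive} shows that $\Sol_0$ is bounded. It is closed because a vector that conforms to $u$ also conforms to all points near $u$. Suppose that a nonzero $g\in\ker M$ conforms to $u\in\Sol$. Then $u+\tau g\in\Sol$ for all $\tau\ge0$, so $\Sol$ is unbounded. Also, for small $\tau>0$, the point $u-\tau g$ is a solution of smaller norm. Thus a point of least norm of the closed set $\Sol$ is irreducible.
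\end{IEEEproof}

The terms $r_j^2$ are not convex, and one might expect them to create spurious local minima. The next result rules this out. We state it in a form that also applies to limits of almost critical points along which $y$ is unbounded.

\begin{proposition}\thmtitle{Critical points are solutions}\label{prop:critical}
Let $d,v\in\reals^N$ be any two vectors that have the same support and conform to $u$. If $Mv=0$ and $\nabla f(u)+d=0$, then $d=v=0$ and $f(u)=f_0(u)=\min f_0$. In particular, for a solvable program $f(u)=0$, and the set of critical points of $W$ is $\Eq$.
\end{proposition}
\begin{IEEEproof}
Since $Mv=0$,
\[
0=v^T(\nabla f(u)+d)=v^T\nabla\Pi(u)+v^Td .
\]
The first term on the right is nonnegative by~\eqref{eq:sign}. The second is positive unless $v=d=0$. Hence $v=d=0$ and $\nabla f(u)=0$. Writing $Mu-q=(e_1,e_2)\in\reals^m\times\reals^n$, the latter equation reads
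\[
\nabla_x\Pi=Qe_2-A^Te_1,\qquad Ae_2=0,\qquad\nabla_s\Pi=-e_2 .
\]
Therefore $\sum_i\partial_{x_i}\Pi\,\partial_{s_i}\Pi=-e_2^TQe_2\le0$. The $i$th term of this sum is positive if $x_i,s_i>0$, and equals $(x_i)_-(s_i)_-\ge0$ otherwise. It follows that $\phi(x_i,s_i)=0$ for all $i$. Thus $f(u)=f_0(u)$ and $\nabla f_0(u)=0$, and $u$ minimizes the convex function $f_0$. For a solvable program, $\min f_0=0$. The last claim follows from Lemma~\ref{lem:grad}.
\end{IEEEproof}

\section{Leaky gradient dynamics for distributed linear programming}\label{sec:dyn}

We propose the gradient dynamics of $W$. With a measurable, essentially bounded disturbance $w$, it reads
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot u&=-M^T(Mu-q)-\nabla\Pi(u)-d(u,y)+w,\label{eq:dyn-u}\\
\dot y&=M\,v(u,y).\label{eq:dyn-y}
\end{align}
\end{subequations}
The data $q$ appear only in the first term. Using $q+\Delta q(t)$ in place of $q$ therefore corresponds exactly to $w=M^T\Delta q$. The disturbance also models agents that disagree about the data, and additive noise in the primal and dual equations.

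The term $-d_j$ is a leak that pulls $u_j$ towards zero until $y$ certifies the $j$th component. Equation~\eqref{eq:dyn-y} is a perceptron rule that moves $y$ so as to certify the components in use. For instance, for a linear program with the single constraint $x_1-x_2=b$, the leak on $x_1>0$ is off when $y_1\ge1$, and the leak on $x_2>0$ is off when $y_1\le-1$. Either one can be turned off, but not both, so the direction $(1,1)$ is always damped.

\subsection{Boundedness of the trajectories}

The results of this subsection do not require the program to be solvable. Let $\alpha=1/(8\kappa)$.

\begin{proposition}\thmtitle{Boundedness of the primal-dual variables}\label{prop:ubound}
For any continuous signal $y$, the solutions of~\eqref{eq:dyn-u} satisfy
\begin{equation}\label{eq:udot}
u^T\dot u\le-\alpha\norm u^2+(\norm{M^Tq}+\norm w)\norm u
\end{equation}
almost everywhere. Consequently,
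\begin{equation}\label{eq:ubound}
\norm{u(t)}\le e^{-\alpha t}\norm{u(0)}+(\norm{M^Tq}+\norm w_\infty)/\alpha .
\end{equation}
\end{proposition}
\begin{IEEEproof}
We have $u^T\nabla\Pi\ge0$ by~\eqref{eq:sign}, and $u_jd_j\ge0$ for every $j$. Lemmas~\ref{lem:kappa} and~\ref{lem:grad}(ii) then give $\norm{Mu}^2+u^Td\ge\alpha\norm u^2$. This proves~\eqref{eq:udot}, and~\eqref{eq:ubound} follows by comparison.
\end{IEEEproof}

Adaptive variables usually drift under persistent disturbances. The variable $y$ does not. The bound on $\norm y$ below is a version of the perceptron cycling theorem~\cite{MP,BL}. We give a proof because we also need the integral term, which is what makes the ISS gain independent of $y(0)$.

\begin{proposition}\thmtitle{Boundedness of the certificate}\label{prop:ybound}
There are a constant $H$ and a continuous function $V$, depending only on $M$, such that $\norm y^2\le V(y)\le\norm y^2+H^2$ and $V(y(t))$ is nonincreasing along~\eqref{eq:dyn} for every disturbance. Moreover,
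\begin{equation}\label{eq:ybound}
\norm{y(t)}^2+\int_0^t\sum_{j:\;|M_j^Ty(\tau)|>H}|v_j(\tau)|\,d\tau\le\norm{y(0)}^2+H^2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
The only property of $v$ that we use is that $v_j\neq0$ implies $\sgn(v_j)M_j^Ty\le1$. Let $\mathcal F$ be the finite family of subspaces spanned by sets of columns of $M$, including $\{0\}$. For $F\in\mathcal F$, let $P_F$ and $P_F^\perp$ be the orthogonal projections onto $F$ and $F^\perp$. Let $\theta>0$ be the least value of $\norm{P_F^\perp M_j}$ over $F\in\mathcal F$ and $M_j\notin F$. Define numbers $\rho_k\ge0$ by
\[
\rho_0=0,\qquad\rho_{k+1}^2=\rho_k^2+(2+L\rho_k)^2/\theta^2,
\]
and set
\[
H=L\rho_{m+n},\qquad V(y)=\max_{F\in\mathcal F}\big(\norm{P_F^\perp y}^2+\rho_{\dim F}^2\big).
\]
The stated bounds on $V$ are immediate.

Let $F$ attain the maximum at $y$, and let $k=\dim F$. Comparing $F$ with $\{0\}$ gives $\norm{P_Fy}\le\rho_k$. In particular, $|M_j^Ty|\le H$ whenever $M_j\in F$. If $M_j\notin F$, comparing $F$ with $F'=F+\operatorname{span}\{M_j\}$ gives
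\[
\frac{(M_j^TP_F^\perp y)^2}{\norm{P_F^\perp M_j}^2}=\norm{P_F^\perp y}^2-\norm{P_{F'}^\perp y}^2\ge\rho_{k+1}^2-\rho_k^2 ,
\]
so $|M_j^TP_F^\perp y|\ge2+L\rho_k$. If in addition $v_j\neq0$, then
\[
\sgn(v_j)M_j^TP_F^\perp y\le1+|M_j^TP_Fy|\le1+L\rho_k .
\]
The left-hand side must therefore be negative, and at most $-2$.

At almost every $t$, the derivative of $V(y(t))$ equals that of any term attaining the maximum. Hence
\[
\frac d{dt}V(y)=2\sum_{j:\,M_j\notin F}v_jM_j^TP_F^\perp y\le-4\sum_{j:\,M_j\notin F}|v_j|\le-\sum_{j:\,|M_j^Ty|>H}|v_j| .
\]
Integration gives~\eqref{eq:ybound}.
\end{IEEEproof}

The right-hand side of~\eqref{eq:dyn} is locally Lipschitz in the state. By the last two results, its trajectories are unique, bounded, and defined for all $t\ge0$.

\subsection{Distributed implementation}

As in~\cite{RC}, let each component $x_i$ belong to an agent, and let two agents be neighbors if their variables appear in a common row of $A$. For quadratic programs, $i$ and $j$ are also neighbors if $Q_{ij}\neq0$. Agent $i$ stores $x_i$, $s_i$, and $y_{m+i}$, and is responsible for row $m+i$ of $M$. Each constraint $\ell$ is assigned to one of the agents appearing in it, which stores $z_\ell$ and $y_\ell$ and is responsible for row $\ell$ of $M$.

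Every nonzero entry of $M$ then links a row and a column held by the same agent or by neighbors. One exchange among neighbors yields $Mu-q$ and $M^Ty$, from which each agent computes its own components of $\nabla\Pi$, $d$, and $v$. A second exchange yields $M^T(Mu-q)$ and $Mv$. The network stores three scalars per variable and two per constraint. No agent needs to know $n$, $\kappa$, $H$, or any other global quantity.

\section{Robustness against disturbances}\label{sec:robust}

We can now state the main result.

\begin{theorem}\thmtitle{Exponential ISS with linear gain}\label{th:main}
Let the program~\eqref{eq:prog} be solvable. There are constants $\nu,\gamma>0$ and a nondecreasing function $K$, depending only on the program, such that every trajectory $\xi=(u,y)$ of~\eqref{eq:dyn} satisfies, for all $t\ge0$,
\begin{subequations}\label{eq:main}
\begin{align}
\norm{u(t)}_{\Sol_0}&\le K(\norm{y(0)})\,\norm{\xi(0)}_{\Eq}\,e^{-\nu t}+\gamma\norm w_\infty,\label{eq:main-u}\\
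\norm{\xi(t)}_{\Eq}&\le K(\norm{y(0)})\,\big(\norm{\xi(0)}_{\Eq}\,e^{-\nu t}+\norm w_\infty\big).\label{eq:main-xi}
\end{align}
\end{subequations}
In particular, the dynamics is ISS with respect to its equilibrium set $\Eq$ on each of the forward invariant sets $\{(u,y)\mid V(y)\le\rho\}$. These sets cover the state space.
\end{theorem}

\begin{remark}\thmtitle{Relation with the impossibility theorem}
{\rm There is no contradiction with~\cite[Theorem V.4]{RC}. That result assumes that \emph{every} solution of every perturbed program is an equilibrium. The dynamics~\eqref{eq:dyn} rests only at irreducible solutions, which satisfy $\norm u\le\sqrt\kappa\norm q$ by~\eqref{eq:coercive}. What fails is the broader conclusion that no algorithm can do better than integral ISS. Under the compactness assumption of~\cite{RC}, one has $\Sol_0=\Sol$, so no solution of the nominal program is given up. \remend}
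\end{remark}

In the next two subsections the program is solvable, and $C$ denotes constants that depend only on the program and may change from line to line. We fix
\[
R=\max\big\{\sqrt\kappa\,(\norm q+3),\ 2(\norm{M^Tq}+1)/\alpha\big\}.
\]
By~\eqref{eq:coercive} and Lemma~\ref{lem:grad}(i), for all $(u,y)$,
\begin{equation}\label{eq:crude}
\norm u\le R\max\{1,\eta\},\qquad\eta\le C(1+\norm u).
\end{equation}

\subsection{Gradient inequalities}

We need lower bounds on $\norm{\nabla W}$ that are uniform over the unbounded range of $y$. We start with the region where the residuals are small.

\begin{lemma}\thmtitle{Small residuals and error bounds}\label{lem:near}
There is an $\eta_0\in(0,1]$ such that $\eta\le C\norm{\nabla W}$ whenever $\eta\le\eta_0$. Moreover, for all $\xi=(u,y)$,
\begin{equation}\label{eq:sandwich}
\norm u_{\Sol_0}\le C\eta,\qquad\norm\xi_{\Eq}\le C(1+\norm y)\eta,\qquad\eta\le C\norm\xi_{\Eq}.
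\end{equation}
\end{lemma}
\begin{IEEEproof}
We separate the arguments of the residuals into small and large ones, and differentiate $W$ along a direction that scales all the small ones at once.

Apply Lemma~\ref{lem:linear} to the finitely many linear systems of the two forms
\[
\{Mu=q,\ u_j=0\text{ for }j\in J\},\qquad\{\sigma_jM_j^Ty=1\text{ for }j\in J\},
\]
where $J\subseteq\{1,\dots,N\}$ and $\sigma_j=\pm1$. Let $\delta\le1/2$ and $D\ge1$ be the resulting constants, and set
\[
\Gamma=\max\{2LD,\,4(1+R)\},\qquad\eta_0=\delta\,\Gamma^{-2N}.
\]
All claims are trivial if $\eta=0$. Let $0<\eta\le\eta_0$, so that $\norm u\le R$.

Consider the numbers $a_j$ for all $j$, and the numbers $\mu_j$ for those $j$ with $r_j>0$. There are at most $2N$ of them. Hence one of the intervals $(\Gamma^k\eta,\Gamma^{k+1}\eta]$, $k=0,\dots,2N$, contains none. Let $\tau$ be its left endpoint, so that
\[
\eta\le\tau\le\Gamma^{2N}\eta\le\delta .
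\]
Each of the numbers is either \emph{small} (at most $\tau$) or \emph{large} (greater than $\Gamma\tau$). Every residual is at most $\eta$ in absolute value. Together with~\eqref{eq:phi}, this shows that
\begin{itemize}
\item negative components of $x$ and $s$ are small in absolute value;
\item $|x_i|$ and $|s_i|$ are not both large;
\item if $r_j>0$, then $a_j$ and $\mu_j$ are not both large.
\end{itemize}
By Lemma~\ref{lem:linear}, there are $u^*$ and $y^*$ with $\norm{u-u^*}\le D\tau$ and $\norm{y-y^*}\le D\tau$ such that
\[
Mu^*=q,\qquad u_j^*=0\text{ if }a_j\text{ is small},\qquad\sgn(u_j)M_j^Ty^*=1\text{ if }r_j>0\text{ and }\mu_j\text{ is small}.
\]
The large components of $u$ keep their signs in $u^*$, so $u^*\in\Sol$. If $a_j$ is large, then $\mu_j\le\tau$, whether or not $r_j>0$. Thus $y/(1-\tau)$ is a certificate for $u^*$, at distance at most $2\tau\norm y$ from $y$. This proves the first two bounds in~\eqref{eq:sandwich} for $\eta\le\eta_0$.

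Let a prime denote the derivative at $\xi$ in the direction $\Delta=(u-u^*,y-y^*)$. A positive small number $p$ satisfies $p'/p=1$. A large number $p$ satisfies $|p'|\le LD\tau$, and hence $|p'/p|\le1/2$. We claim that every nonzero residual $\varrho$ satisfies $\varrho'/\varrho\ge1/4$. For the components of $Mu-q$, $x_-$, and $s_-$, the ratio equals $1$. For the remaining residuals we use the identity
\begin{equation}\label{eq:logder}
\frac{\phi(a,h)'}{\phi(a,h)}=\frac h{a+h}\,\frac{a'}a+\frac a{a+h}\,\frac{h'}h .
\end{equation}
For $\phi(x_i,s_i)$, the ratio is $1$ if both arguments are small, and at least $\frac45-\frac1{10}$ if one is large. For $r_j$, we drop the index and note that $h'/h=\mu'/\mu+a'/(1+a)$. There are three cases.
\begin{itemize}
\item If $a$ and $\mu$ are small, then $a'/a=1$ and $h'/h\ge1$, so~\eqref{eq:logder} is at least $1$.
\item If $a$ is small and $\mu$ is large, then $h\ge4a$ and $h'/h\ge-1/2$, so~\eqref{eq:logder} is at least $\frac45-\frac1{10}$.
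\item If $a$ is large and $\mu$ is small, then $h\le(1+R)\tau\le a/4$ and $h'/h\ge1/2$, so~\eqref{eq:logder} is at least $\frac25-\frac1{10}$.
\end{itemize}
This proves the claim. Residuals that vanish contribute nothing to $\nabla W$, so $\nabla W^T\Delta\ge\eta^2/4$. Since $\norm\Delta\le2D\Gamma^{2N}\eta$, we obtain $\eta\le C\norm{\nabla W}$.

For $\eta>\eta_0$, the first two bounds in~\eqref{eq:sandwich} follow by comparing $\xi$ with a fixed point of $\Eq$ and using~\eqref{eq:crude} and $1\le\eta/\eta_0$. For the third bound, Lemma~\ref{lem:grad}(i) shows that $r_j$ is Lipschitz in $u_j$ with constant $2$, and in $y$ with constant $(1+a_j)L$. The other residuals are Lipschitz in $u$. Any $(\bar u,\bar y)\in\Eq$ has $\norm{\bar u}\le R$, and therefore
\[
\eta(u,y)\le\eta(\bar u,y)+C\norm{u-\bar u}\le C\norm{y-\bar y}+C\norm{u-\bar u}.
\]
Taking the infimum over $\Eq$ completes the proof.
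\end{IEEEproof}

Away from $\Eq$, the gradient can be small when $y$ is large and has the wrong sign on a component that the solution needs. The next result shows that a large $M_j^Ty$ of the wrong sign is the only possible cause.

\begin{lemma}\thmtitle{Large residuals}\label{lem:far}
There is an $\varepsilon>0$ with the following property. If $\norm u\le R$, $\eta\ge\eta_0$, and $r_j\le\varepsilon$ for every $j$ with $|M_j^Ty|>H$, then $\norm{\nabla W}\ge\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Otherwise there are points $(u^k,y^k)$ that violate the property with $\varepsilon=1/k$. Pass to a subsequence along which $J=\{j\mid|M_j^Ty^k|>H\}$ is constant, $u^k$ converges to some $u$, and $M_j^Ty^k$ converges for each $j\notin J$.

For $j\in J$, the quantities $r_j$, $d_j$, and $v_j$ tend to zero by Lemma~\ref{lem:grad}(i). For $j\notin J$, they converge because they are continuous functions of $(u_j,M_j^Ty)$. The limits $r$, $d$, and $v$ have a common support, and $d$ and $v$ conform to $u$. Since $\nabla W(u^k,y^k)\to0$, we have $Mv=0$ and $\nabla f(u)+d=0$. Proposition~\ref{prop:critical} gives $r=0$ and $f(u)=0$. Hence $\eta(u^k,y^k)\to0$, a contradiction.
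\end{IEEEproof}

\subsection{The leaky gradient dynamics is input-to-state stable}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We show that a gradient inequality holds with a fixed constant, except during a total amount of time that no disturbance can prolong.

Call a state \emph{exceptional} if $\norm u\le R$, $\eta>\eta_0$, and some $j$ satisfies both $|M_j^Ty|>H$ and $r_j>\varepsilon$. By~\eqref{eq:crude}, $\eta$ is bounded on $\{\norm u\le R\}$. Lemmas~\ref{lem:near} and~\ref{lem:far} therefore give a $\nu_0>0$ such that
\begin{equation}\label{eq:PL}
\norm{\nabla W}\ge\nu_0\eta\qquad\text{at every nonexceptional state with }\norm u\le R .
\end{equation}
Fix a trajectory, and let $Y=(\norm{y(0)}^2+H^2)^{1/2}$ and $\bar w=\norm w_\infty$. By~\eqref{eq:ybound}, $\mu_j\le1+LY$ at all times. At an exceptional state, \eqref{eq:dv} then shows that the integrand in~\eqref{eq:ybound} is at least $\varepsilon^3/((1+R)(1+LY)^2)$. The total time spent in exceptional states is thus at most
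\[
T=Y^2(1+R)(1+LY)^2/\varepsilon^3 .
\]
Also, along the trajectory,
\begin{equation}\label{eq:diss}
\frac d{dt}\eta^2=-2\norm{\nabla W}^2+2w^T\nabla_uW\le-\norm{\nabla W}^2+\bar w^2 .
\end{equation}
Set $\nu=\frac12\min\{\alpha,\nu_0^2\}$ and $w_0=\min\{1,\nu_0\eta_0/2\}$. We claim that
\begin{equation}\label{eq:eta}
\eta(t)\le Ce^{\nu_0^2T}\eta(0)e^{-\nu t}+C\bar w .
\end{equation}

\emph{Case 1: $\bar w\le w_0$.} By~\eqref{eq:udot} and the choice of $R$, we have $u^T\dot u\le-\frac\alpha2\norm u^2$ whenever $\norm u\ge R$. Hence there is a first time $t_1\ge0$ at which $\norm u\le R$, and this inequality persists afterwards. If $t_1>0$, then~\eqref{eq:crude} gives $\norm{u(0)}\le R\eta(0)$, and $\eta\le C\norm u$ on $[0,t_1]$. Whether or not $t_1>0$, it follows that
\begin{equation}\label{eq:phase1}
\eta(t)\le C\eta(0)e^{-\alpha t/2},\qquad0\le t\le t_1 .
\end{equation}
For $t\ge t_1$, consider $Z=\eta^2-\bar w^2/\nu_0^2$. At nonexceptional states, \eqref{eq:PL} and~\eqref{eq:diss} give $\dot Z\le-\nu_0^2Z$. At exceptional states $\nu_0\eta>2\bar w$, so $\dot Z\le\bar w^2\le\nu_0^2Z$. Since $Z(t_1)\le\eta(t_1)^2$, Gronwall's inequality yields
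\[
Z(t)\le\eta(t_1)^2\,e^{2\nu_0^2T}e^{-\nu_0^2(t-t_1)} .
\]
Therefore $\eta(t)\le\eta(t_1)e^{\nu_0^2T}e^{-\nu(t-t_1)}+\bar w/\nu_0$. With~\eqref{eq:phase1}, this gives~\eqref{eq:eta}.

\emph{Case 2: $\bar w>w_0$.} By~\eqref{eq:ubound} and~\eqref{eq:crude},
\[
\eta(t)\le C(1+\norm{u(t)})\le C\big(\eta(0)e^{-\alpha t}+1+\bar w\big).
\]
Since $1\le\bar w/w_0$, this again gives~\eqref{eq:eta}.

The time $T$ is a nondecreasing function of $\norm{y(0)}$, and the constant multiplying $\bar w$ in~\eqref{eq:eta} does not depend on the trajectory. The estimates~\eqref{eq:main} follow from~\eqref{eq:eta}, \eqref{eq:sandwich}, and $\norm{y(t)}\le Y$. The final assertions follow from Propositions~\ref{prop:critical} and~\ref{prop:ybound}.
\end{IEEEproof}

\subsection{Recovery, unsolvable data, and noise in the certificate}

Consider any dynamics with $\dot z=Ax-b$ and $x\ge0$, such as the one in~\cite{RC}. If the constraints are infeasible, Farkas' lemma gives a $p$ with $A^Tp\ge0$ and $b^Tp<0$, so that $p^T\dot z\ge-b^Tp>0$. The error to be undone thus grows linearly with the duration of the fault. For~\eqref{eq:dyn}, the bound on the recovery time is independent of the duration of the fault and logarithmic in its size.

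\begin{corollary}\thmtitle{Recovery without windup}\label{cor:recovery}
Let the program be solvable. Every trajectory of~\eqref{eq:dyn} satisfies
\[
\limsup_{t\to\infty}\norm{u(t)}_{\Sol_0}\le\gamma\limsup_{t\to\infty}\norm{w(t)} .
\]
If $w(t)=0$ for $t\ge t_0$, then $\xi(t)$ converges exponentially to a point of $\Eq$, and
\[
\norm{u(t)}_{\Sol_0}\le K_1\big(\norm{\xi(0)}_{\Eq}+\norm w_\infty\big)e^{-\nu(t-t_0)},\qquad t\ge t_0,
\]
where $K_1$ depends only on the program and on $\norm{y(0)}$.
\end{corollary}
\begin{IEEEproof}
Apply~\eqref{eq:main-u} from an arbitrary initial time $t_0$, and bound $\norm{y(t_0)}$ by~\eqref{eq:ybound} and $\norm{\xi(t_0)}_{\Eq}$ by~\eqref{eq:main-xi}. This gives both inequalities. If $w$ vanishes after $t_0$, then $\norm{\dot\xi}=\norm{\nabla W}\le C(1+\norm u)\eta$ decays exponentially by~\eqref{eq:eta}, applied from $t_0$. Hence $\xi$ converges exponentially to a zero of $W$.
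\end{IEEEproof}

When the data remain unsolvable, the dynamics produces a proof of this fact.

\begin{corollary}\thmtitle{Detection of infeasibility}
Let $Q=0$, $w=0$, and $\Sol=\emptyset$. Every trajectory of~\eqref{eq:dyn} is bounded, and $Mu(t)-q$ converges to a vector $e=(e_1,e_2)$ with
\[
A^Te_1\ge0,\qquad Ae_2=0,\qquad e_2\ge0,\qquad b^Te_1+c^Te_2<0 .
\]
Thus $e_1$ certifies that the program is infeasible, or $e_2$ certifies that its dual is.
\end{corollary}
\begin{IEEEproof}
The trajectory is bounded by Propositions~\ref{prop:ubound} and~\ref{prop:ybound}. By the invariance principle, its limit points are critical points of $W$. At each of them, Proposition~\ref{prop:critical} gives $f(u)=f_0(u)=\min f_0$, and this value is positive because $\Sol=\emptyset$. The vector $e=Mu-q$ is the same at all minimizers of $f_0$, by strict convexity of $\norm{\cdot}^2$. Finally, $\nabla f_0(u)=0$ reads $M^Te=(x_-,0,s_-)$. This gives the first three relations, and also $q^Te=u^TM^Te-\norm e^2=-2f_0(u)<0$.
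\end{IEEEproof}

Errors in the data never enter~\eqref{eq:dyn-y}. If noise is nevertheless added to that equation, $y$ may drift. The estimate on $u$ survives, with a gain that now depends on a bound on the initial condition.

\begin{corollary}\thmtitle{Disturbances in all equations}
Let the program be solvable, and replace~\eqref{eq:dyn-y} by $\dot y=Mv+w_y$. For every $\rho>0$ there is a $K_2$ such that all trajectories with $\norm{\xi(0)}\le\rho$ satisfy
\[
\norm{u(t)}_{\Sol_0}\le K_2\big(\norm{\xi(0)}_{\Eq}\,e^{-\nu t}+\norm{(w,w_y)}_\infty\big),\qquad t\ge0 .
\]
\end{corollary}
\begin{IEEEproof}
Proposition~\ref{prop:ubound} still applies. Thus $u$ and $v$ are bounded, and trajectories exist for all time. Let $\bar w=\norm{(w,w_y)}_\infty$. By~\eqref{eq:sandwich}, it suffices to bound $\eta(t)$ by a multiple of $\eta(0)e^{-\nu t}+\bar w$.

The undisturbed trajectories with $\norm{\xi(0)}\le\rho$ stay in a compact set and, by~\eqref{eq:eta}, satisfy $\eta(t_2)\le\eta_0/2$ at a common time $t_2$. By Gronwall's inequality, there are $C_\rho$ and $w_1>0$ such that a disturbance with $\bar w\le w_1$ changes $\eta$ by at most $C_\rho\bar w$ on $[0,t_2]$. This gives the required bound on $[0,t_2]$. Decrease $w_1$ so that $C_\rho w_1\le\eta_0/2$ and $w_1\le\nu_0\eta_0/2$. Then $\eta(t_2)\le\eta_0$. On $\{\eta\le\eta_0\}$, inequality~\eqref{eq:PL} holds for all $y$, and so $\frac d{dt}\eta^2\le-\nu_0^2\eta^2+\bar w^2$. Hence this set is invariant, and the bound extends to $t\ge t_2$. For $\bar w>w_1$, the argument of Case 2 above applies with $w_1$ in place of $w_0$.
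\end{IEEEproof}

\section{Limits of robustness}\label{sec:limits}

\subsection{A noncompact auxiliary state is unavoidable}

The certificate $y$ does not forget its initial value, and the set $\Eq$ is unbounded in the direction of $y$. We show that some such feature is present in every exact ISS solver whose rule depends continuously on the constraint matrix, as~\eqref{eq:dyn} does.

\begin{proposition}\thmtitle{No continuous solver is always ISS with respect to a compact set}\label{prop:memory}
Consider a dynamics $\dot\zeta=\Phi(\zeta,A,b,c)$ on $\reals^k$ with output $x=\Psi(\zeta,A,b,c)$, where $A\in\reals^{2\times3}$. Let $\Phi$ and $\Psi$ be continuous, and let $\Phi$ be locally Lipschitz in $\zeta$. Suppose that, for every solvable linear program, the output of every trajectory approaches the set of primal solutions. Then there is a linear program with a unique primal-dual solution for which the dynamics, with errors in $b$ as the disturbance, is not ISS with respect to any compact set.
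\end{proposition}
\begin{IEEEproof}
Let $c=(1,1,1)$ and
\[
A_\theta=\begin{bmatrix}1&-1&0\\-1&1+\theta&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-2\end{bmatrix},\qquad\tilde b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The program $(A_0,b,c)$ has the unique solution $x=(1,0,1)$, $z=(0,1)$. For $\theta>0$, the program $(A_\theta,\tilde b,c)$ is solvable, and all its feasible points satisfy $x_2\ge1/\theta$.

Suppose that the dynamics for $(A_0,b,c)$ is ISS with respect to a compact set, and apply the constant disturbance $\tilde b-b$. Then there are $\rho,\rho',T>0$ such that $\norm{\zeta(0)}\le\rho+1$ implies $\norm{\zeta(T)}\le\rho$ and $\norm{\zeta(t)}\le\rho'$ on $[0,T]$. By continuous dependence on parameters, for all small $\theta>0$ the same holds for $(A_\theta,\tilde b,c)$ with both conclusions weakened by $1$. Iterating, the trajectory from $\zeta(0)=0$ satisfies $\norm{\zeta(t)}\le\rho'+1$ for all $t$. Its output is therefore bounded uniformly in $\theta$. This contradicts $\liminf_{t\to\infty}x_2(t)\ge1/\theta$.
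\end{IEEEproof}

\begin{remark}\thmtitle{Errors in the constraint matrix}
{\rm The programs $(A_\theta,\tilde b,c)$, $0<\theta\le1$, are bounded perturbations of $(A_0,b,c)$ whose solutions are arbitrarily far away. No exact solver can therefore satisfy an ISS estimate at this program when the disturbance also includes errors in $A$. For that class of disturbances, the conclusion of~\cite{RC} stands. \remend}
\end{remark}

\subsection{Only polyhedral cones admit robust solvers}

Let $\cone\subset\reals^n$ be a closed, convex, pointed cone, and consider
\begin{equation}\label{eq:conic}
\min\;c^Tx\qquad\text{s.t.}\qquad Ax=b,\quad x\in\cone .
\end{equation}
Call $(b,c)$ solvable if~\eqref{eq:conic} and its dual have solutions with equal values, and let $\mathcal X(b,c)$ be the set of primal solutions. A \emph{solver} for $(A,\cone)$ is any rule that maps a data signal to an output signal $x(t)$. It may be centralized, and it may depend on $A$ and $\cone$ in any way. We call it \emph{robust} if, for each solvable $(b,c)$, there is a $\gamma\in\mathcal K$ such that every data signal $(b,c)+\Delta q(t)$ with $\Delta q$ bounded produces
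\begin{equation}\label{eq:AG}
\limsup_{t\to\infty}\norm{x(t)}_{\mathcal X(b,c)}\le\gamma(\norm{\Delta q}_\infty).
\end{equation}
This is a weaker demand than ISS, since it ignores transients, dual variables, and internal states.

\begin{theorem}\thmtitle{Robust solvability characterizes polyhedral cones}\label{th:cones}
A robust solver for $(A,\cone)$ exists for every matrix $A$ with $n$ columns if and only if $\cone$ is polyhedral.
\end{theorem}
\begin{IEEEproof}
If $\cone$ is polyhedral, write $\cone=\{G\tilde x\mid\tilde x\ge0\}$. Run~\eqref{eq:dyn} from the zero state on the linear program $(AG,b,G^Tc)$, and output $G\tilde x(t)$. Theorem~\ref{th:main} gives~\eqref{eq:AG} with a linear $\gamma$.

Conversely, fix $A$ and a robust solver. Since $\cone$ is pointed, there is a $c$ with $c^Tx\ge\norm x$ on $\cone$. The data $(0,c)$ are solvable, with $\mathcal X(0,c)=\{0\}$. Let $\gamma$ be the corresponding gain. The optimal value of~\eqref{eq:conic} is a convex function of $b$, and it is finite and attained on $A\cone$. It has a subgradient at each $b$ in the relative interior of $A\cone$~\cite[Theorem 23.4]{Rock70}. This subgradient yields a dual solution of equal value, so $(b,c)$ is solvable.

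Feed the solver the constant signal $(b,c)$. By~\eqref{eq:AG} at $(b,c)$, the output approaches $\mathcal X(b,c)$. By~\eqref{eq:AG} at $(0,c)$, it satisfies $\limsup_{t\to\infty}\norm{x(t)}\le\gamma(\norm b)$. Hence there is an $x\in\cone$ with $Ax=b$ and $\norm x\le\gamma(\norm b)$. Every point in the closure of $A\cone$ is a limit of relative interior points, and the corresponding vectors $x$ have a convergent subsequence. Thus $A\cone$ is closed. Since $A$ is arbitrary, Theorem~\ref{th:mirkil} shows that $\cone$ is polyhedral.
\end{IEEEproof}

In particular, for the second-order cone in dimension at least three, and for the cone of positive semidefinite matrices of order at least two, there are constraint matrices that admit no robust solver.

\section{Conclusions}\label{sec:concl}

We have shown that exactness, a distributed implementation without global parameters, and input-to-state stability against errors in the cost vector and the right-hand side can be achieved together, for all solvable linear and convex quadratic programs. Convergence is exponential and the gain is linear. The mechanism is a leak that a perceptron turns off wherever a certificate shows it to be unnecessary. Among conic programs, this degree of robustness is available in general only for polyhedral cones.

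Several questions remain open. Some of our constants come from compactness arguments, so we make no claim about practical speed, and bounds in terms of condition numbers of $A$ would be valuable. Proposition~\ref{prop:ybound} uses the fact that all agents see the same signal $v$, so link failures and delays need a separate analysis. We also do not know whether a parameter-free solver can have a gain independent of its initial state when every internal equation is subject to persistent noise.

\appendix

The proof of Lemma~\ref{lem:near} relies on the following elementary fact.

\begin{lemma}\thmtitle{Approximate solutions of finitely many linear systems}\label{lem:linear}
For any finite family of systems of linear equations, there are $\delta\in(0,1/2]$ and $D\ge1$ with the following property. If a point satisfies every equation of one of the systems up to an error of at most $\tau\le\delta$, then that system has a solution within distance $D\tau$ of the point.
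\end{lemma}
\begin{IEEEproof}
If a system $Bp=h$ is inconsistent, then $h$ is at a positive distance from the range of $B$. Choose $\delta$ smaller than all these distances, measured in the maximum norm. If the system is consistent, then $p-B^\dagger(Bp-h)$ is a solution for every $p$, where $B^\dagger$ is the pseudoinverse. Choose $D$ to bound all the operators $B^\dagger$ from the maximum norm to the Euclidean norm.
\end{IEEEproof}

The proof of Theorem~\ref{th:cones} uses the following result of~\cite{Mirkil}.

\begin{theorem}\thmtitle{Mirkil's theorem}\label{th:mirkil}
A closed convex cone in $\reals^n$ whose image under every linear map is closed is polyhedral.
\end{theorem}

\end{document}
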